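\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=2em}
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ez}{\mathrm e}
\newcommand{\hd}{\mathrm h}

\begin{document}
\begin{center}
{\Large\bfseries Persistent Oscillation of Length-Normalized\\[2pt] Single-Rollout Policy Updates\par}
\vspace{10pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Centering rewards across a batch and dividing each score by its length couples requests that share no parameters. We ask whether the resulting update settles. For tabular softmax policies, the return of the expected Euclidean flow is guaranteed to converge exactly when no request has more than two outcomes or at most one request offers a choice. With two requests, of two and three outcomes, it can oscillate from every initial policy outside a curve. On an open set of three-request instances and initializations, the return approaches both its maximum and its minimum infinitely often, even when all length ratios are arbitrarily close to one. The sampled update does the same with high probability, for every batch size of at least two and small polynomially decaying steps. The natural-gradient flow always converges. Any limit of either flow is at least an expectile of the request-wise optimal values, and this floor is sharp.
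\end{abstract}

\section{Introduction}
A learner that answers each request once has no second answer to compare against, but it can compare against the rest of the batch. FlashREINFORCE does so, and also divides each trajectory's score by its length \cite{flash}. The batch mean then serves as one baseline for requests of different difficulty.

Schwab \cite{schwab} studies the mean field $F=\E[T^{-1}(R-\E R)S]$ of this update at a fixed policy. That paper shows that $F$ can lower the return and is generally not a gradient. In its experiment, the return falls and then recovers. It makes no claim about convergence.

We ask whether such a recovery is final in the favorable setting where every request has its own softmax logits. Without length normalization, tabular policy gradient reaches the optimum \cite{agarwal,mei}. With it, the requests interact, but only through one number, the current return. A scalar coupling suggests convergence. This turns out to be correct for the natural gradient and false for the ordinary gradient, which can learn the best policy and then the worst one infinitely many times.

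The cause is an outcome that is dominated at every baseline. Its probability tends to zero, yet it changes the weights with which its request averages past baselines. Different requests then respond to the same baseline with different delays.

\paragraph{Contribution and relation to prior work.}
We determine exactly which outcome counts guarantee convergence (Proposition~\ref{prop:class}). We prove that alternation between the best and worst returns survives perturbation, discretization, and sampling (Proposition~\ref{prop:robust}), and give sharp floors for the long-run return (Proposition~\ref{prop:floor}). The closest result is the example in \cite[Section~4.3]{schwab}, where a shared baseline produces a negative return derivative at one policy. Dr.~GRPO observes that normalization favors short responses above the baseline and long ones below it \cite{drgrpo}. Other long-run failures that we know of use additional ingredients. Nota and Thomas obtain a bad fixed point from discounting and a shared parameter \cite{nota}, and Ghosh et al.\ obtain oscillation from momentum and stale samples \cite{ghosh}. The rotating field in \cite[Section~6.2]{prefix} uses six prompts, shared parameters, and standardized advantages.

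Several tools are borrowed. Our change of variables is related to the known correspondence between exponential parameterizations and the log barrier \cite{amid}. The drift of softmax updates toward the likelier of two tied outcomes is recorded, for example, in \cite{li}. The two-request example is a relaxation oscillator of FitzHugh's type \cite{fitzhugh}, and geometrically slowing cycles go back to Shapley \cite{shapley}. Comparing a sampled process with a differential inclusion is standard \cite{bhs}.

\section{Background and model}
\subsection{Requests and the centered field}
A request $X$ is drawn from a finite set, with masses $q_x>0$. The policy selects one of $m_x$ outcomes with probability $p_{xi}\propto e^{\theta_{xi}}$. Outcome $i$ has an integer length $T_{xi}\geq1$ and yields a reward $R\in[0,1]$ with mean $r_{xi}$. The reward may be a fixed grade, or a binary result drawn by the environment. Put
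\[
 J_x=\sum_ip_{xi}r_{xi},\qquad J=\E J_X,\qquad
 J_{\max}=\E\max_ir_{Xi},\qquad J_{\min}=\E\min_ir_{Xi}.
\]
For $B\geq2$ independent requests with one rollout each, lengths $T_k$, and scores $S_k=\nabla_\theta\log p_{X_kI_k}$, the sampled update is
\[
 \widehat g_B=B^{-1}\sum_{k=1}^BT_k^{-1}(R_k-\overline R)S_k,\qquad \overline R=B^{-1}\sum_kR_k.
\]
Its mean is $(1-B^{-1})F$ \cite[Proposition~3.1]{schwab}. Define the value of an outcome at baseline $b$, its gap, and the mean value by
\[
 f_{xi}(b)=\frac{r_{xi}-b}{T_{xi}},\qquad
 \gamma_{xi}(b)=\max_kf_{xk}(b)-f_{xi}(b),\qquad
 \bar f_x=\sum_ip_{xi}f_{xi}(J).
\]
The \emph{Euclidean flow} $\dot\theta=F$ and the \emph{natural flow} of \cite[Section~4.3]{schwab} are respectively
\begin{equation}\label{eq:flows}
 \dot\theta_{xi}=q_xp_{xi}\{f_{xi}(J)-\bar f_x\},\qquad\qquad
 \dot p_{xi}=p_{xi}\{f_{xi}(J)-\bar f_x\}.
\end{equation}
Both exist for all time. The updates $F$ and $\widehat g_B$ preserve the sum of each request's logits. We take every such sum to be zero.

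\subsection{The baseline seen by one request}
Fix a request and omit its index. Write $v_i=e^{-\theta_i}$ and $Z=\sum_ie^{\theta_i}$. Along any piecewise continuous path of logits, define a \emph{clock} $\alpha$ and an \emph{effective baseline} $b$ by
\begin{equation}\label{eq:clock}
 \dot\alpha=q/Z,\qquad \tfrac{\dd}{\dd t}(\alpha b)=J\dot\alpha,
\end{equation}
starting from any $\alpha>0$ and $b\in[0,1]$. Thus $b$ is a weighted average of its initial value and past returns. Define the \emph{defects}
\[
 E_{ik}=v_i-v_k-\alpha\{f_k(b)-f_i(b)\},\qquad E=\max_{i,k}|E_{ik}|.
\]

\begin{proposition}[Effective baseline]\label{prop:clock}
On every path,
\begin{equation}\label{eq:gap}
 |v_i-\alpha\gamma_i(b)|\leq1+E,\qquad p_i\leq1/v_i,\qquad Z=\sum_i\prod_{k\ne i}v_k.
\end{equation}
If $E=O(\alpha)$, then $\alpha\to\infty$ as $t\to\infty$. Along the Euclidean flow, every defect is constant.
\end{proposition}
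\begin{proof}
Since $\prod_iv_i=1$, the formula for $Z$ holds, $Z\geq1$, and some $v_k\leq1$. Hence $p_i=1/(Zv_i)\leq1/v_i$. The definition of $E_{ik}$ with this $k$ gives $v_i\leq1+\alpha\gamma_i(b)+E$. With $k$ maximizing $f_k(b)$, it gives $v_i\geq\alpha\gamma_i(b)-E$. If $\alpha$ were bounded and $E=O(\alpha)$, then $Z$ would be bounded, contradicting \eqref{eq:clock}. Along the flow, $\dot v_i=\{\bar f-f_i(J)\}\dot\alpha$. Since $f_i$ is affine, $\alpha f_i(b)$ has derivative $f_i(J)\dot\alpha$, and so $\dot E_{ik}=0$.
\end{proof}

A request with two outcomes has a simpler description. Put $\phi=\theta_2-\theta_1$ and $y=\phi+\sinh\phi$. Because $2p_1p_2=1/(1+\cosh\phi)$, the Euclidean flow gives
\begin{equation}\label{eq:two}
 \dot y=q\{f_2(J)-f_1(J)\},\qquad p_2-p_1=\tanh(\phi/2)=:s(y).
\end{equation}
The function $s$ is an odd increasing diffeomorphism from $\R$ onto $(-1,1)$, with $s'=(1-s^2)^2/4$. Let $\bar J$ be a running mean of the return, meaning that $\frac{\dd}{\dd t}(t\bar J)=J$. Then the defect
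\begin{equation}\label{eq:easydefect}
 E^\circ=y-qt\{f_2(\bar J)-f_1(\bar J)\}
\end{equation}
is constant along the flow. All two-outcome requests therefore follow the same average $\bar J$.

\section{Convergence and return floors}
\subsection{Three scalar cases}
We use the o-minimality of the real field with exponentiation \cite{wilkie}, through two consequences \cite[Chapters~3 and~7]{dries}. A definable function of one variable has eventually constant sign. For a definable set $A\subset\R^2$, there are $t_0$ and finitely many definable $C^1$ functions $\beta_1<\dots<\beta_l$ on $(t_0,\infty)$ such that each graph, and each open band into which the graphs divide $(t_0,\infty)\times\R$, is contained in $A$ or disjoint from it. The non-oscillation argument below is standard; see \cite{speissegger} for a general form.

\begin{proposition}[Convergent cases]\label{prop:converge}
The policy converges under the natural flow. It converges under the Euclidean flow if every request has at most two outcomes, or if at most one request has more than one outcome.
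\end{proposition}
\begin{proof}
We first reduce each case to a scalar equation. Put $\beta=\int_0^tJ$. The natural flow has $p_{xi}\propto p_{xi}(0)\exp\{(r_{xi}t-\beta)/T_{xi}\}$. In the two-outcome case, each $y$ is affine in $(t,\beta)$ by \eqref{eq:two}. In the last case, use the clock $\alpha$ of the nontrivial request as time and put $\beta=\alpha b$. The differences $v_i-v_k$ are affine in $(\alpha,\beta)$. They have a unique positive solution with $\prod_iv_i=1$, which is semialgebraic and, by the implicit function theorem, smooth. In every case, the policy is a smooth definable function of time and $\beta$, and $\dot\beta=G(t,\beta)$ with $G$ smooth and definable.

Fix a policy coordinate and a level, and decompose the set of $(t,\beta)$ where the coordinate exceeds that level. Each $G(t,\beta_i(t))-\dot\beta_i(t)$ has eventually constant sign. If it is zero, uniqueness of solutions shows that $\beta$ eventually equals $\beta_i$ or avoids it. Otherwise, $\beta-\beta_i$ has a derivative of fixed nonzero sign at its late zeros, so it has at most one late zero. The solution thus remains eventually in one graph or band. Hence the coordinate is eventually above the level or eventually at most the level. The level was arbitrary, so the coordinate converges.
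\end{proof}

\subsection{An expectile floor}
Let $\kappa$ bound the ratio of any two lengths within a request. Put $V_x=\max_ir_{xi}$, $V^*=\max_xV_x$, and $\Psi_\kappa(u)=\min\{u/\kappa,\kappa u\}$. The strictly decreasing function $e\mapsto\E\Psi_\kappa(V_X-e)$ has one zero $e_\kappa$, characterized by
\[
 \E(V_X-e_\kappa)_+=\kappa^2\,\E(e_\kappa-V_X)_+.
\]
This is the expectile of $V_X$ at level $1/(1+\kappa^2)$ \cite{newey}. In particular, $e_1=J_{\max}$.

\begin{proposition}[Sharp floors]\label{prop:floor}
Under either flow,
\begin{equation}\label{eq:floor}
 V^*-\liminf_{t\to\infty}J\leq\kappa^2(V^*-J_{\max}).
\end{equation}
If $J$ converges, its limit is at least $e_\kappa$. For rational $\kappa>1$, the factor $\kappa^2$ is optimal, and $e_\kappa$ is the infimum of the possible limits for every law of $V_X$ with $\min_xV_x\geq(1-1/\kappa)V^*$.
\end{proposition}
\begin{proof}
For the Euclidean flow, let $b_x$ be the effective baseline started at $J(0)$. Proposition~\ref{prop:clock} gives $p_{xi}\gamma_{xi}(b_x)=O(1/\alpha_x)\to0$. For the natural flow, let $b_x=t^{-1}\int_0^tJ$. Then $p_{xi}=O(e^{-t\gamma_{xi}(b_x)})$, with the same conclusion. In both cases $b_x\leq V^*$, and its limit points lie between $\liminf J$ and $\limsup J$. Comparing outcome $i$ with an outcome of reward $V_x$ gives $r_{xi}-b\geq\Psi_\kappa(V_x-b)-T_{xi}\gamma_{xi}(b)$. Therefore
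\begin{equation}\label{eq:response}
 J_x-b_x\geq\Psi_\kappa(V_x-b_x)-o(1).
\end{equation}
If $J\to b$, averaging gives $\E\Psi_\kappa(V_X-b)\leq0$, so $b\geq e_\kappa$. In general, superadditivity of $\Psi_\kappa$ gives $\Psi_\kappa(V_x-b_x)\geq(V^*-b_x)/\kappa-\kappa(V^*-V_x)$. With $\ell=V^*-\liminf J$, \eqref{eq:response} yields $\ell\leq(1-1/\kappa)\ell+\kappa(V^*-J_{\max})$, which is \eqref{eq:floor}.

For sharpness, take $1<\kappa'<\kappa$ and $e=e_{\kappa'}$. Give request $x$ an outcome of reward $V_x$. If $V_x\ne e$, add a second outcome of reward $e+\Psi_{\kappa'}(V_x-e)$, which lies in $[0,V_x]$ by hypothesis. Make it $\kappa$ times shorter if $V_x>e$ and $\kappa$ times longer otherwise. Each second outcome has the strictly larger value at baselines near $e$, and selecting all of them gives return $e$. Start sufficiently close to this policy. Under either flow, $J$ stays near $e$ and the second outcomes' probabilities increase to one, so $J\to e$. Now let $\kappa'\uparrow\kappa$. Finally, if $V_X=1-1/\kappa$ with probability $\pi$ and $V_X=1$ otherwise, then $(1-e_\kappa)/(1-J_{\max})=\kappa^2/(1-\pi+\kappa^2\pi)$, which tends to $\kappa^2$ as $\pi\to0$.
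\end{proof}

By \eqref{eq:floor}, $J\to J_{\max}$ when $\kappa=1$ or when there is one request. The latter case also covers exact request-conditional baselines, which separate the requests. The failures below thus need both length normalization and the shared baseline.

\section{Oscillation with two requests}\label{sec:two}
\subsection{Easy and hard requests}
Fix lengths $T<T'$, a \emph{threshold} $b_0$, and an \emph{amplitude} $a>0$. Put
\[
 \Lambda=\frac{T'+T}{T'-T},\qquad d=\frac1T-\frac1{T'}.
\]
Outcomes $1$ and $2$ have lengths $T$ and $T'$. An \emph{easy request} has only these outcomes, with mean rewards $b_0+(\Lambda-1)a$ and $b_0+(\Lambda+1)a$. In a \emph{hard request}, their mean rewards are $b_0-(\Lambda-1)a$ and $b_0-(\Lambda+1)a$, and there are also $n\geq1$ \emph{spare} outcomes of length $T$ and mean reward $b_0-\Lambda a$. Parameters are always chosen so that these rewards lie in $(0,1)$. Then
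\begin{equation}\label{eq:pair}
 f_2(b)-f_1(b)=d(b-b_0),\qquad J_x=b_0\pm a(\Lambda+p_2-p_1),
\end{equation}
with the plus sign for an easy request. A higher baseline favors the long outcome, which raises an easy request's return and lowers a hard request's return. A spare outcome has value $f_1(b)-a/T$ at every baseline.

\subsection{A relaxation cycle}
Take one easy and one hard request, with subscripts $\ez$ and $\hd$ and common threshold $1/2$. Put $A_x=q_xa_x$, $k_x=q_xd_x$, $\lambda=A_\ez/A_\hd$, and $\rho=k_\hd/k_\ez$. Assume
\begin{equation}\label{eq:assume}
 \lambda=\Lambda_\hd/\Lambda_\ez<1,\qquad \rho<\lambda/2,\qquad q_\hd\leq1/2.
\end{equation}
The function $h(y)=s^{-1}(\lambda s(y))$ is odd, with $h'>0$ and $h'(0)=\lambda$.

\begin{proposition}[Two-request oscillation]\label{prop:two}
Assume \eqref{eq:assume}, and choose $Y>0$ with $h'>\rho$ on $[0,Y]$. Start the Euclidean flow with equal spare logits and with $p_1\ne p_2$ in at least one request. Then
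\[
 \limsup J\geq\tfrac12+\Gamma,\qquad \liminf J\leq\tfrac12-\Gamma,\qquad
 \Gamma=A_\ez s(Y)+A_\hd s\bigl(h(Y)-2\rho Y\bigr)>0.
\]
The coordinate $y$ of the easy request crosses $[-Y,Y]$ a total of $\Theta(\log t)$ times by time $t$.
\end{proposition}
\begin{proof}
\emph{Coordinates.} The spare logits remain equal by symmetry. For the hard request, let $\psi=\theta_2-\theta_1$ and $\tau=\theta_1+\theta_2$, and let $\varepsilon$ be the total spare probability. With $\xi=ne^{-(1/2+1/n)\tau}$, we have $\varepsilon/(1-\varepsilon)=\xi/\{2\cosh(\psi/2)\}$. Put $j=J-1/2$. Equations \eqref{eq:flows}, \eqref{eq:two}, and \eqref{eq:pair} give
\begin{equation}\label{eq:system}
\begin{aligned}
 j&=A_\ez s(y)-A_\hd(1-\varepsilon)\tanh(\psi/2),&\qquad \dot y&=k_\ez j,\\
 \dot\psi&=\frac{(1-\varepsilon)k_\hd j}{1+\cosh\psi}+\dot\tau\tanh(\psi/2),&
 \dot\tau&=q_\hd\varepsilon(1-\varepsilon)\Bigl(\frac{a_\hd}{T_\hd}+\frac{d_\hd j}{1+e^{-\psi}}\Bigr).
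\end{aligned}
\end{equation}
The last bracket is at least $a_\hd/T'_\hd>0$, because $|j|\leq2A_\hd\leq a_\hd$. Define
\[
 z=\psi+\sinh\psi+2\xi\sinh(\psi/2),\qquad \zeta=z-\rho y.
\]
Since $\partial z/\partial\psi=(1+\cosh\psi)/(1-\varepsilon)$, the terms $k_\hd j$ cancel in $\dot\zeta$, leaving
\begin{equation}\label{eq:zeta}
 \dot\zeta=2\dot\tau\sinh(\psi/2)\{\cosh(\psi/2)-\xi/n\}.
\end{equation}

\emph{Late-time form.} By Proposition~\ref{prop:clock}, the spare coordinates $v_i=e^{\tau/n}$ tend to infinity. Thus $\tau\to\infty$ and $\varepsilon,\xi,\dot\tau\to0$. Choose $\psi_0$ with $\tanh(\psi_0/2)>\lambda$. At late times, $\psi\geq\psi_0$ forces $j$ below a negative constant. This cannot last forever, since $v_1-v_2$ is then positive and has derivative $d_\hd j\dot\alpha$, with $\alpha\to\infty$. Also, $\dot\psi<0$ whenever $\psi=\psi_0$ at a late time. The same applies with signs reversed, so eventually $|\psi|\leq\psi_0$. It follows that $z$ is bounded and $\dot\tau\asymp\xi$, whence $\tau=\Theta(\log t)$. Moreover,
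\begin{equation}\label{eq:late}
 j=A_\hd\{s(h(y))-s(z)\}+o(1),\qquad \dot z=k_\hd j+o(1),\qquad \frac{\dd\zeta}{\dd\tau}=\mu z,
\end{equation}
where $\mu$ eventually lies between two positive constants. In particular, $\dot\zeta\to0$.

\emph{Escape from the center.} Suppose $y\to0$. Then $\dot z=-k_\hd A_\hd s(z)+o(1)$, so $z\to0$. By \eqref{eq:system},
\[
 j=\tfrac14A_\hd(\lambda y-z)+o(|y|+|z|).
\]
When $\rho|y|\geq|\zeta|$, we have $|z|\leq2\rho|y|$, and $2\rho<\lambda$ gives $y\dot y\geq0$ at late times. When $|\zeta|\geq\rho|y|$, we have $\zeta z\geq0$ and hence $\zeta\dot\zeta\geq0$. So $\max\{\rho|y|,|\zeta|\}$ is eventually nondecreasing. As it tends to zero, it must vanish. But $\{y=\psi=0\}$ is invariant in both time directions and excludes the initial state. Hence $y\not\to0$.

\emph{One crossing.} The odd function $\chi(y)=h(y)-\rho y$ increases strictly on $[-Y,Y]$. Fix $0<y_0\leq Y$. We claim that if $y\geq y_0$ at a sufficiently late time, then $y$ subsequently reaches $-Y$, and on arrival $\zeta\geq\chi(y_0)-o(1)$.

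Put $z_0=h(y_0/2)/2$. While $y\geq y_0/2$, \eqref{eq:late} bounds $\dot z$ below by a positive constant whenever $z\leq z_0$. After a bounded time, therefore, $z$ stays at least $z_0$ and $\dd\zeta/\dd\tau$ is bounded below by a positive constant. Since $\zeta\leq z$ is bounded above during this period and $\tau\to\infty$, there is a first time $t_2$ with $y=y_0/2$.

Let $t_1$ be the last time before $t_2$ with $y=y_0$. Then $j(t_1)\leq0$, so $\zeta(t_1)\geq\chi(y_0)-o(1)>0$. On $[t_1,t_2]$, positivity of $\zeta$ implies positivity of $z$, so $\zeta$ increases. Now consider the region
\[
 -Y\leq y\leq y_0/2,\qquad \zeta\geq\tfrac12\{\chi(y_0)+\chi(y_0/2)\}.
\]
Here $z-h(y)=\zeta-\chi(y)$ exceeds a positive constant, so $\dot y$ is below a negative constant at late times. Because $\dot\zeta\to0$, the solution passes from $y_0/2$ to $-Y$ within this region in bounded time, and $\zeta$ changes by $o(1)$. This proves the claim. Its mirror image has the same proof.

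\emph{Repetition.} Since $y\not\to0$, the claim or its mirror image applies for some $y_0$, and thereafter alternately with $y_0=Y$. At the arrivals at $-Y$, we have $z\geq h(Y)-2\rho Y-o(1)$ and hence $j\leq-\Gamma+o(1)$. Arrivals at $Y$ give $j\geq\Gamma-o(1)$. The constant $\Gamma$ is positive because $h(Y)-2\rho Y>-h(Y)$. Between consecutive arrivals, $\zeta$ changes by at least $2\chi(Y)-o(1)$, so the increase in $\tau$ is bounded below. Since $\zeta$ is bounded at arrivals, the proof of the claim also bounds this increase above. The count follows from $\tau=\Theta(\log t)$.
\end{proof}

For example, take two equally likely requests with the following (mean reward, length) pairs:
\begin{equation}\label{eq:example}
 \text{easy: }(0.7,1),\ (0.9,2);\qquad
 \text{hard: }(0.35,10),\ (0.05,30),\ (0.2,10).
\end{equation}
Then $A_\ez=1/20$, $A_\hd=3/40$, $\lambda=2/3$, and $\rho=2/15$. At $Y=\log7+24/7$, we have $s(Y)=3/4$ and $h(Y)=\log3+4/3$, and $h'\geq49/216>\rho$ on $[0,Y]$. This gives $\Gamma>0.05$. The return therefore exceeds $0.55$ and falls below $0.45$ infinitely often, unless both requests start with $p_1=p_2$.

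\subsection{Which outcome counts guarantee convergence}
\begin{proposition}[Classification]\label{prop:class}
Fix outcome counts $m_1\geq m_2\geq\cdots$, with $m_2=0$ for a single request. The return of the Euclidean flow converges for all masses, rewards, lengths, and initial logits if and only if $m_1\leq2$ or $m_2\leq1$.
\end{proposition}
\begin{proof}
Sufficiency is Proposition~\ref{prop:converge}. For necessity, modify \eqref{eq:example}. Give the hard request $m_1-2$ spare outcomes. Replace the long easy outcome by $l=m_2-1$ copies with equal logits, and let $\phi$ be the log odds of their total probability. Then \eqref{eq:two} holds with $q$ multiplied by $(1+1/l)/2$, so $\rho\leq4/15<\lambda/2$. Give all outcomes of any further request reward $1/2$, and reduce $q_\ez$ and $q_\hd$ by a common factor. Equations \eqref{eq:assume} and \eqref{eq:system} still hold, so the proof of Proposition~\ref{prop:two} applies.
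\end{proof}

\section{Robust oscillation and sampled updates}\label{sec:robust}
The two thresholds in Section~\ref{sec:two} coincide exactly. A third request removes the need for such a coincidence.

Fix $c\in(1,9/8)$, an integer $N\geq2$, and $\delta>0$. A \emph{reference instance} has two easy requests of mass $1/4$, with common lengths, amplitude $2(N+1)\delta$, and thresholds $1/2\pm c\delta$. It has one hard request of mass $1/2$, with amplitude $2N\delta$, threshold $1/2$, and three spare outcomes. The lengths satisfy $(N+1)\Lambda_\ez=N\Lambda_\hd$. Write $s_+,s_-,s_\hd$ for $p_2-p_1$ in the three requests. In this section we rescale $j$, so that \eqref{eq:pair} reads
\begin{equation}\label{eq:j}
 j:=\frac{J-1/2}{\delta}=\frac{N+1}{2}(s_++s_-)-Ns_\hd.
\end{equation}

\begin{proposition}[Recurrence of the best and worst returns]\label{prop:robust}
There are absolute constants $c$ and $N_0$ with the following property. Near every reference instance with $N\geq N_0$, keeping its lengths, there are a nonempty open set of masses, mean rewards, and initial logits and a constant $C$ such that, on this set,
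\begin{equation}\label{eq:extremes}
 \limsup J=J_{\max},\qquad \liminf J=J_{\min}
\end{equation}
holds in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item along the Euclidean flow;
\item along $\theta_{n+1}=\theta_n+\eta F(\theta_n)$, for every constant $0<\eta\leq1/C$;
\item with probability at least $1-C\sum_{n\geq1}\eta_n/n$ along $\theta_{n+1}=\theta_n+\eta_n\widehat g_B$ with fresh batches, for every $B\geq2$ and all positive nonincreasing steps with $\sum_n\eta_n=\infty$.
\end{enumerate}
\end{proposition}

For $\eta_n=\eta_1n^{-\beta}$ with $0<\beta\leq1$, the failure probability in (c) is $O(\eta_1/\beta)$. Easy lengths $(N-1,N+1)$ and hard lengths $(N,N+2)$ are admissible, so all length ratios can be arbitrarily close to one. At the other extreme, take both values of $\Lambda$ near one and $\delta$ near $1/(8N)$. The return then swings between approximately $1/4$ and $3/4$. Here $e_\kappa\geq\min_xV_x\approx1/2$, so the expectile floor can fail without convergence.

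The proof identifies a limiting system with a trapping cycle, transfers the cycle to paths with small defects, and bounds the defects created by discretization and sampling.

\subsection{The limiting relay}
Let $\alpha$ and $b$ be the clock and effective baseline of the hard request. With $K=d_\hd\delta(a_\hd/T_\hd)^3$, put
\[
 D=\frac{\alpha(b-1/2)}{\delta},\qquad W=\frac{t}{2K},\qquad u=\frac{\bar J-1/2}{\delta},\qquad U=uW.
\]
In the reference instance, the gaps of the hard request satisfy
\begin{equation}\label{eq:product}
 \sum_i\prod_{k\ne i}\gamma_k(b)=K\,\Pi(D/\alpha),\qquad
 \Pi(x)=|x|(1+\omega x_+)^3,\qquad \omega=\frac{d_\hd T_\hd}{2N}<\frac1N.
\end{equation}
Primes now denote derivatives in $\alpha$. A \emph{relay solution} is a Lipschitz curve $(D,W,U)$ with $W>0$ that satisfies, almost everywhere,
\begin{equation}\label{eq:relay}
\begin{gathered}
 D'=j,\qquad W'=\alpha^4\,\Pi(D/\alpha),\qquad U'=jW',\\
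 j\in\tfrac{N+1}{2}\{\Sgn(u-c)+\Sgn(u+c)\}-N\Sgn(D).
\end{gathered}
\end{equation}
Here $\Sgn$ is the sign, with $\Sgn(0)=[-1,1]$. The system is invariant under multiplying $\alpha,D$ by a positive constant and $W,U$ by its fifth power. So are the sets
\begin{align*}
 \mathcal B_\pm&=\{D=0,\ \ W/\alpha^5\in[\tfrac1{10},\tfrac3{10}],\ \ \pm u\in[\tfrac54,\tfrac74]\},\\
 \mathcal M_\pm&=\{\pm D/\alpha>\tfrac1{20},\ \ \mp u>\tfrac54\}.
\end{align*}
In $\mathcal M_+$ every request prefers its worst outcome, and in $\mathcal M_-$ every request prefers its best one.

\begin{proposition}[Half-cycle]\label{prop:half}
There are $c\in(1,9/8)$, $N_0$, and $L$ such that the following holds for $N\geq N_0$. Every relay solution on $[1,L]$ that starts in $\mathcal B_\pm$ passes through $\mathcal M_\pm$. At a later point $\alpha\in(2,L)$, the coordinate $D$ changes sign, with $(W/\alpha^5,u)$ in the interior of the rectangle defining $\mathcal B_\mp$.
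\end{proposition}
\begin{proof}
We use $\Pi$ only through $\Pi(x)=|x|(1+O(1/N))$ on $[-1,1]$, so it suffices to treat $\mathcal B_+$. Terms $o(1)$ vanish as $c\downarrow1$ and $N\to\infty$, uniformly over the starting point.

While $u>c$, we have $j\geq1$. Thus $D$ becomes positive immediately, after which $j=1$, $D=\alpha-1$, and $(u-1)W$ is constant. Hence $u$ reaches $c$ at the point $\alpha_*$ where $W=(u(1)-1)W(1)/(c-1)$. Up to that point,
\[
 W(\alpha)=W(1)+(1+O(1/N))\int_1^\alpha(x-1)x^3\,\dd x.
\]
Therefore $\alpha_*\to\infty$ as $c\downarrow1$, while $\alpha_*$ is bounded for fixed $c$. Rescale so that $\alpha_*=1$. At this point, $(D,W,U)=(1,\frac15,\frac15)+o(1)$.

As long as $D>0$, we have $j\leq1<c$ and $u'=(j-u)W'/W$ with $W'>0$. So $u$ falls below $c$ and stays there, which forces $j\leq-N$. Thus $D$ decreases to zero within an interval of length at most $1/N$. On this interval $W=\frac15+o(1)$ and $U'=DD'(1+O(1/N))$. Integration gives
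\[
 U=\tfrac15-\tfrac12(1-D^2)+o(1),\qquad u=-\tfrac32+\tfrac52D^2+o(1).
\]
At $D=1/10$ the solution is in $\mathcal M_+$. At $D=0$, we have $(W/\alpha^5,u)=(\frac15,-\frac32)+o(1)$. Near this point $u<-c$, so $j\leq-1$ and $D$ changes sign. Fix $c$ close to one, and then take $N_0$ and $L$ large.
\end{proof}

\subsection{Paths with small defects}
For a nearby instance, define $j,D,W,U$ with the reference values of $\delta$ and $K$, and define the clocks and defects with the instance's own masses and rewards. Call a piecewise continuous path of logits on $[t_1,\infty)$ a \emph{$\nu$-path} if, at all times, $E\leq\nu\alpha$ for the hard request and $|E^\circ|\leq\nu t$ for both easy requests.

\begin{proposition}[Stability of the cycle]\label{prop:paths}
Fix a reference instance with $c$ and $N$ as in Proposition~\ref{prop:half}. For sufficiently small $\nu>0$ and every instance whose masses and mean rewards are within $\nu$ of it, each $\nu$-path that starts in $\mathcal B_+$ with $\alpha\geq1/\nu$ satisfies \eqref{eq:extremes}.
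\end{proposition}
\begin{proof}
On a $\nu$-path, $\alpha\to\infty$ by Proposition~\ref{prop:clock}. We claim that for small $\nu$, a $\nu$-path starting in $\mathcal B_\pm$ with $\alpha\geq1/\nu$ visits $\mathcal M_\pm$ and then reaches $\mathcal B_\mp$ with $\alpha$ at least doubled.

Otherwise, take counterexamples with $\nu\to0$ and a common sign. Rescale $(\alpha,D,W,U)$ so that each starts at $\alpha=1$. On $[1,L]$ we have $W\geq1/10$, and the identities $D'=j$ and $U'=jW'$ hold exactly. Since $\dd t/\dd\alpha=Z/q_\hd$ before rescaling, \eqref{eq:gap} and \eqref{eq:product} give $W'=\alpha^4\Pi(D/\alpha)+o(1)$ uniformly. The functions $j$ and $D/\alpha$ are bounded, so the curves are uniformly Lipschitz. Along a subsequence, they converge uniformly and $j$ converges weakly in $L^2$. The limit satisfies the three differential equations in \eqref{eq:relay}.

The unscaled clocks $\alpha$ and $t$ tend to infinity along the sequence. By \eqref{eq:gap}, the spare probabilities tend to zero, and $s_\hd$ tends to the sign of the limiting $D$ wherever that is nonzero. By \eqref{eq:easydefect}, $s_\pm$ tends to the sign of the limiting $u\mp c$ wherever that is nonzero. Equation~\eqref{eq:j} holds up to $o(1)$. Thus, at each point, the distance from $j$ to the interval in \eqref{eq:relay} tends to zero. By dominated convergence, the weak limit lies in that interval almost everywhere.

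The limit is therefore a relay solution. The conclusions of Proposition~\ref{prop:half} involve open conditions and a sign change of $D$. By uniform convergence and the intermediate value theorem, the claim holds for late members of the sequence. This contradiction proves the claim.

By induction, the path visits both $\mathcal M_+$ and $\mathcal M_-$ at times with $\alpha,t\to\infty$. For small $\nu$, on $\mathcal M_+$ all hard outcomes other than the long one have gaps exceeding $2\nu$, and both easy requests have $q\{f_2(\bar J)-f_1(\bar J)\}<-2\nu$. By \eqref{eq:gap} and \eqref{eq:easydefect}, along these visits the policy concentrates on the long hard outcome and the short easy outcomes. These have the lowest mean rewards, so $J\to J_{\min}$ along the visits. In the same way, $J\to J_{\max}$ along the visits to $\mathcal M_-$.
\end{proof}

The visits to $\mathcal B_+$ and $\mathcal B_-$ show that the running mean $\bar J$ also fails to converge.

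\subsection{Discretization and sampling noise}
\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Take $\nu<1/8$ from Proposition~\ref{prop:paths}. The initial values of $\alpha,b,\bar J$ and the initial time $t_1$ are auxiliary and may be chosen freely. Choose them in $\mathcal B_+$ with $\alpha,t_1\geq6/\nu$. In the reference instance, there are logits with all defects zero. For the easy requests, solve \eqref{eq:easydefect} for $y$. For the hard request, take $v_i=\alpha\gamma_i(b)+v_0$, with $v_0>0$ chosen so that $\prod_iv_i=1$. On a neighborhood of this instance and these logits, contained in the range of Proposition~\ref{prop:paths}, the initial defects are at most one in absolute value. They are constant along the flow, which proves (a).

For (b) and (c), write the step as $\eta_ng$, where $g$ has conditional mean $c_BF$. Here $c_B=1$ in (b) and $c_B=1-B^{-1}$ in (c). In both cases, conditionally on the past,
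\begin{equation}\label{eq:noise}
 |g_i|\leq1,\qquad \E g_i^2\leq p_i(1-p_i)
\end{equation}
within each request. In (b), this follows from $|F_i|\leq2p_i(1-p_i)$. In (c), each summand of $g_i$ is bounded in absolute value by the corresponding score coordinate, and Jensen's inequality applies. Put $\Sigma=\sum_n\eta_n/n\geq\eta_1$. By enlarging $C$, we may assume in both cases that $\eta_1$ is small.

Set $t_{n+1}=t_n+c_B\eta_n$ and hold the logits at $\theta_n$ on $[t_n,t_{n+1})$. Let $\mathcal E$ denote any one defect, and let $\sigma$ be its clock, namely $\alpha$ for $E_{ik}$ and $t$ for $E^\circ$. The increment $\Delta\sigma=\sigma_{n+1}-\sigma_n$ is known before the batch is drawn and is at most one. While the logits are held fixed, $\mathcal E$ changes by at most two. It therefore suffices to prove $|\mathcal E_n|\leq\nu\sigma_n/2$ at the times $t_n$. Stop at the first violation by any defect. Before that time, $v_i=O(\alpha)$ for the hard request and $1+\cosh\phi\leq2+|y|=O(t)$ for the easy ones. Taylor expansion gives
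\[
 \Delta v_i=v_i\{-\eta_ng_i+O(\eta_n^2g_i^2)\},\qquad
 \Delta y=(1+\cosh\phi)\{2\eta_ng_2+O(\eta_n^2g_2^2)\}.
\]
The means of the linear terms cancel the clock terms in the defects, exactly as for the flow. Now use \eqref{eq:noise}, together with $v_ip_i=1/Z$, $\Delta\alpha=c_B\eta_nq_\hd/Z$, and $p_1p_2(1+\cosh\phi)=1/2$. The conditional mean and variance satisfy
\begin{equation}\label{eq:increments}
 |\E\,\Delta\mathcal E|\leq C_1\eta_n\Delta\sigma,\qquad
 \Var(\Delta\mathcal E)\leq C_1\eta_n\sigma_n\Delta\sigma,
\end{equation}
with $C_1$ independent of $B$ and the steps. The initial defect is at most $\nu\sigma_n/6$. So is the accumulated conditional mean, provided $C_1\eta_1\leq\nu/6$. This proves (b).

For (c), let $M_n$ be the stopped martingale part of $\mathcal E_n$, and put $\widetilde M_n=\sum_{k<n}(M_{k+1}-M_k)/\sigma_{k+1}$. This is again a martingale, and summation by parts gives $|M_n|\leq2\sigma_n\max_{k\leq n}|\widetilde M_k|$. By \eqref{eq:increments}, its total conditional variance is at most
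\[
 C_1\sum_n\eta_n\log\frac{\sigma_{n+1}}{\sigma_n}
 \leq C_1\sum_n\eta_n\log\frac{n+1}{n}\leq C_1\Sigma.
\]
The first inequality follows by summation by parts, since $\sigma_n\leq n\sigma_1$ and the steps are nonincreasing. Doob's inequality gives
\[
 \Pr\Bigl\{\sup_n|\widetilde M_n|>\nu/12\Bigr\}\leq144\,C_1\Sigma/\nu^2.
\]
Outside the union of these events over the finitely many defects, $|M_n|\leq\nu\sigma_n/6$ for all $n$, and no violation occurs. The interpolated process is then a $\nu$-path, defined for all later times because $\sum_n\eta_n=\infty$. Proposition~\ref{prop:paths} completes the proof.
\end{proof}

\section{Discussion}
In these examples the optimal policy is representable and no parameter is shared. The data are on-policy, and the optimizer has no momentum. None of these favorable conditions makes a recovery permanent. In the tabular flows, removing the length denominator or using exact request-conditional baselines restores convergence to the optimum. The natural gradient restores convergence, but its limit can be suboptimal.

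The results establish possibility and do not estimate how often the behavior occurs in practice. The swings become geometrically rarer, and their absolute size shrinks as the length ratios approach one. The open set in Section~\ref{sec:robust} consists of specially chosen, large initial logits. The examples use mean rewards strictly between zero and one, so they cover graded scores and stochastic environments but not deterministic binary labels. We have not treated sampled updates with a constant step, adaptive optimizers, or the other components of FlashREINFORCE. The smallest outcome counts that allow oscillation on an open set of instances remain undetermined.

\section{Conclusion}
A shared baseline and a length denominator together can prevent tabular policy learning from settling. Convergence can fail as soon as one request has three outcomes and another has two. With three requests, the sampled single-rollout update can approach the best and the worst policy alternately forever. When a flow does converge, its return is at least the $1/(1+\kappa^2)$-expectile of the request-wise optima.

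\section*{Use of generative AI}
This manuscript, including its proofs, was produced by an AI system. It reports no numerical experiments.

\end{document}
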